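\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\tf}{\tilde f}
\allowdisplaybreaks

\title{The Optimal Lookahead Regret of Recovering Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a recovering bandit, the mean reward of each of $K$ arms is a sample from a Gaussian process, evaluated at the time since that arm's last play. Pike-Burke and Gr\"unew\"alder bounded the Bayesian regret against an oracle that looks $d$ steps ahead by $O(\sqrt{KT\gamma_T\log((K|\cZ|)^dT)})$, where $\cZ$ is the set of waiting times and $\gamma_T$ is the maximal information gain. This grows like $\sqrt d$ and is vacuous when $d=T$. We give a form of Thompson sampling whose regret, for every $d\le T$, has leading term $2\sigma\sqrt{T\Gamma_T\log K}$. Here $\sigma^2$ is the noise variance and $\Gamma_T\le K\gamma_T$ is the information gain of all arms together. We also prove a lower bound for every policy and every $d$. In the worst case over kernels with $\log K\le\Gamma_T/K\le K^{o(1)}$, the two bounds agree, including the constant $2$, as $K\to\infty$ with $T\ge K^4$.
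\end{abstract}

\section{Introduction}
A multi-armed bandit algorithm chooses one of $K$ arms in each of $T$ rounds and learns from the rewards it collects. In many applications the value of an arm depends on how recently it was chosen: a listener may enjoy a song once a week but not twice in an hour. The recovering bandits model of Pike-Burke and Gr\"unew\"alder \cite{pbg} describes this by giving arm $j$ mean reward $f_j(z)$ after $z\in\cZ$ idle rounds, with each $f_j$ drawn from a Gaussian process (GP).

Since every play changes future rewards, \cite{pbg} compare the learner with an oracle that knows the $f_j$ and picks the best sequence of $d$ arms from the learner's current state. Their main theorems bound this $d$-step lookahead regret by
\begin{equation}\label{eq:old}
O\Big(\sqrt{KT\gamma_T\log(TK|\cZ|)}\Big)\qquad\text{and}\qquad O\Big(\sqrt{KT\gamma_T\log((K|\cZ|)^dT)}\Big).
\end{equation}
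The first bound applies when the $d$ arms must be distinct, and the second when they may repeat. The second suggests that a more far-sighted oracle costs a factor $\sqrt d$ in regret. It gives nothing against the best sequence of $T$ arms.

We show that the depth of the lookahead has no effect on the leading term of the worst-case regret. Let $\Gamma_T\le K\gamma_T$ be the maximal information gain from $T$ plays shared among the arms. Our main result (Theorem~\ref{thm:main}) is an algorithm whose regret, for every kernel, every $d\le T$ and any chosen $\eta\in(0,1]$, is at most
\[
2\sigma\sqrt{(1+\eta)T\Gamma_T\Lambda_K}+O\big(1+\eta^{-1}K\Gamma_T\sqrt{\log T}\big),\qquad \Lambda_K=\log K+\log\log K+O(1).
\]
In the leading term, the factor $d\log(K|\cZ|)+\log T$ of \eqref{eq:old} has become $\Lambda_K$. The algorithm abandons a sampled plan once it has gathered enough information. This would ordinarily bias Thompson sampling, because some samples are followed for longer than others, and we remove the bias exactly with a rejection step. We then prove a lower bound (Theorem~\ref{thm:lower}). It matches the order of the leading term when the information gain per arm lies between $\log K$ and $K^{1-\epsilon}$, and also matches its constant when that gain is $K^{o(1)}$.

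Section~\ref{sec:lit} reviews earlier work, and Sections~\ref{sec:def} and~\ref{sec:reg} give the model and the regret. The algorithms and upper bounds are in Section~\ref{sec:alg} and the lower bound is in Section~\ref{sec:lower}. The supplementary material contains the proofs.

\section{Related Work}\label{sec:lit}
Rewards that depend on waiting times are studied under monotonicity assumptions in \cite{ik,cella,simchi,papa}, where the learner competes with an approximation of the optimum or with a restricted class of policies. Without a prior, Laforgue et al.\ \cite{laforgue} obtain regret $O^*(KT^{3/4})$ against the best sequence, where $O^*$ hides logarithmic factors. Warlop et al.\ \cite{warlop} obtain $\sqrt T$ regret by optimism in a related parametric model. We borrow two observations from this literature. The waiting times of one arm add up to at most the elapsed time, which is a constraint in the linear program of \cite{papa}. Also, the starting state affects only the first play of each arm \cite{laforgue}. We know of no earlier lower bound on the lookahead regret for general $d$.

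A lookahead can be viewed as one action of a combinatorial semi-bandit. For GP semi-bandits, Sandberg et al.\ \cite{sandberg} extend the analyses of \cite{srinivas,russo}. In our notation their bound is $O(\sqrt{(\lambda^*+\sigma^2)T\Gamma_T\log T})$, where $\lambda^*$ is a posterior covariance eigenvalue that can be as large as $d$. For linear rewards, Takemura et al.\ \cite{takemura} move the size of the action into an additive term, and Zhu et al.\ \cite{zhu} do the same for the scale of a Gaussian prior. Takeno et al.\ \cite{takeno} remove the factor $\sqrt{\log T}$ for GP Thompson sampling on a fixed finite set. Our Theorems~\ref{thm:single} and~\ref{thm:multi} bring these ideas to recovering bandits, using a selection bias inequality of the kind found in \cite{russozou,vbos}. An additive term proportional to $d$ is still too large for deep lookaheads, and Theorem~\ref{thm:main} removes it.

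Replanning only when the information has grown is a standard device for optimistic algorithms \cite{abbasi}. Osband and Van Roy \cite{osband} point out that the usual analysis of posterior sampling fails when the time between samples depends on the sample. Ouyang et al.\ \cite{ouyang} repair it by letting each episode be at most one round longer than the last. This forces $\Omega(\sqrt T)$ changes of plan, and a charge of order $K$ for each would exceed our leading term. Our rejection step needs only $O(\Gamma_T/\eta)$ interruptions.

Finally, our lower bound uses a prior with independent coordinates. The gap between the maximum of all coordinates and the maximum of those a learner can inspect was used for simple regret by W\"uthrich et al.\ \cite{wuthrich}. The additional difficulty here is that the learner chooses the states from which the oracle must start.

\section{Problem Definition}\label{sec:def}
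We use the model of \cite{pbg}. There are $K\ge2$ arms, the waiting times lie in $\cZ=\{0,\dots,z_{\max}\}$, and $T\ge K|\cZ|$. The state in round $t$ is $\bZ_t=(Z_{1,t},\dots,Z_{K,t})\in\cZ^K$, with $\bZ_1$ arbitrary and known. After arm $J_t$ is played,
\[
Z_{J_t,t+1}=0,\qquad Z_{j,t+1}=\min\{Z_{j,t}+1,z_{\max}\}\quad(j\ne J_t).
\]
The functions $f_1,\dots,f_K$ are independent centered GPs on $\cZ$ with a known kernel $k$, normalized so that $k(z,z)\le1$.

We call $x=(j,z)$ a \emph{pair} and write $f(x)=f_j(z)$. A \emph{table} is any real function $\varphi$ on pairs, and $\|\varphi\|=\max_x|\varphi(x)|$. In round $t$ the learner plays the pair $X_t=(J_t,Z_{J_t,t})$ and observes $f(X_t)$ plus independent $\cN(0,\sigma^2)$ noise, with $\sigma>0$ known. The posterior of $f$ is Gaussian and independent across arms. Its covariance depends only on the pairs played, and its variances are at most $1$. Logarithms are natural.

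\section{Defining the Regret}\label{sec:reg}
Let $V_n(\bz;\varphi)$ be the largest sum of $\varphi$ over the pairs visited by a sequence of $n$ arms started at $\bz$, with $V_0=0$. Suppose that $d$ divides $T$, and split the rounds into \emph{blocks} of length $d$. The $d$-step lookahead regret is
\[
\E[\Reg_T^{(d)}]=\E\bigg[\sum_{h=0}^{T/d-1}V_d(\bZ_{hd+1};f)-\sum_{t=1}^Tf(X_t)\bigg].
\]
The expectation is over the prior, the noise and the learner's randomization. The sum in \cite{pbg} runs over $\lfloor T/d\rfloor+1$ whole blocks. That is our regret at a horizon of at most $2T$, so divisibility is only a convenience.

\paragraph{Single and Multiple Plays.} In the multiple play case, written $\Reg_T^{(d,m)}$, all sequences are allowed. In the single play case, written $\Reg_T^{(d,s)}$, we have $d\le K$, and both the oracle and the learner must use distinct arms within each block.

\paragraph{Instantaneous and Full Horizon Regret.} These are the cases $d=1$ and $d=T$. As noted in \cite{pbg}, the lookahead regret is defined for any policy. In particular, a policy may use observations made earlier in the current block.

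\section{Thompson Sampling for Recovering Bandits}\label{sec:alg}
Algorithm~\ref{alg} divides each block into \emph{episodes}. Suppose that an episode starts in state $\bz$, with $n$ rounds left in the block and posterior standard deviations $s(x)$. The \emph{plan} of a table $\varphi$ is a sequence of arms attaining $V_n(\bz;\varphi)$, with ties broken by a fixed order. If the plan visits $x_1,\dots,x_n$, its \emph{duration} is
\begin{equation}\label{eq:duration}
\lambda(\varphi)=\min\Big(\{n\}\cup\Big\{\ell\le n:\ \sum_{r=1}^{\ell}s^2(x_r)>\eta\sigma^2\Big\}\Big).
\end{equation}
The duration can be computed before any arm of the plan is played.

\begin{algorithm}[ht]
\caption{$d$-step lookahead Thompson sampling with replanning}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $\eta\in(0,\infty]$.
\FOR{each block}
\WHILE{the block is unfinished}
\REPEAT
\STATE Draw $\tf$ from the posterior. Compute its plan and its duration \eqref{eq:duration}.
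\STATE Accept $\tf$ with probability $1/\lambda(\tf)$.
\UNTIL{a draw is accepted}
\STATE Play the first $\lambda(\tf)$ arms of the plan, then update the posterior.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

When $\eta=\infty$, every duration equals $d$ and the rejection step has no effect. This is the algorithm $d$RGP-TS of \cite{pbg}. For finite $\eta$ we call the algorithm $d$RGP-RTS, and use it in the multiple play case. A sample that would be followed twice as long is accepted half as often, so the samples have the posterior law when weighted by duration. The expected number of draws over the whole run is $T$ (Lemma~\ref{lem:match}).

Following \cite{srinivas}, define the maximal information gain of one arm, and of all arms together, by
\[
\gamma_n=\max_{z_1,\dots,z_n\in\cZ}\tfrac12\log\det\big(I+\sigma^{-2}[k(z_a,z_b)]_{a,b\le n}\big),\qquad
\Gamma_T=\max_{n_1+\dots+n_K=T}\ \sum_{j=1}^K\gamma_{n_j}.
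\]
The sequence $\gamma_n$ is nondecreasing, and it is subadditive by Fischer's inequality. With $N=\lceil T/K\rceil$ we have $\sum_j\lceil n_j/N\rceil\le2K$, so
\begin{equation}\label{eq:Gamma}
\Gamma_T\le\min\{K\gamma_T,\ 2K\gamma_{\lceil T/K\rceil}\}.
\end{equation}

\subsection{Single Play Lookahead}
When arms cannot repeat within a block, no replanning is needed.

\begin{theorem}\label{thm:single}
In the single play case, $d$RGP-TS has
\[
\E[\Reg_T^{(d,s)}]\le\min\Big\{\sqrt{2(2\sigma^2+1)T\Gamma_T\log K},\ \ 2\sigma\sqrt{T\Gamma_T\log K}+\Gamma_T\sqrt{8\log T}+1\Big\}.
\]
\end{theorem}

\subsection{Multiple Play Lookahead}
A long plan may visit any of the $K|\cZ|$ pairs. However, plays of one arm at spacing $a$ fill at most a fraction $1/a$ of the rounds, and the average spacing over all plays is at most $K$. These two facts reduce the effective entropy of one play to
\[
\Lambda_K=\log\big(2eK\log(K+1)\big).
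\]

\begin{theorem}\label{thm:multi}
In the multiple play case, $d$RGP-TS has
\[
\E[\Reg_T^{(d,m)}]\le\min\Big\{\sqrt{2(2\sigma^2+d)T\Gamma_T\Lambda_K},\ \ 2\sigma\sqrt{T\Gamma_T\Lambda_K}+d\,\Gamma_T\sqrt{8\log T}+1\Big\}.
\]
\end{theorem}

For fixed $\sigma$, the first bounds in Theorems~\ref{thm:single} and~\ref{thm:multi} already imply \eqref{eq:old}. The second bound in Theorem~\ref{thm:multi} confines $d$ to an additive term. For $d$RGP-TS, some such term is necessary.

\begin{proposition}\label{prop:ts}
If $k\equiv1$, $K\ge4$ and $T\ge dK/2$, then $d$RGP-TS has $\E[\Reg_T^{(d,m)}]\ge c\,dK\sqrt{\log K}$ for an absolute constant $c>0$.
\end{proposition}

Thus $d$RGP-TS can have linear regret when $d=T/K$. Replanning avoids this.

\begin{theorem}\label{thm:main}
Let $\eta\in(0,1]$ and $\kappa=\min\{d,K,|\cZ|\}$. For every $d$, $d$RGP-RTS has
\[
\E[\Reg_T^{(d,m)}]\le2\sigma\sqrt{(1+\eta)T\Gamma_T\Lambda_K}+\frac{68\,\kappa\,\Gamma_T\sqrt{\log T}}{\eta}+9 .
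\]
\end{theorem}

\subsection{Full Horizon Algorithm}
Taking $d=T$ and $\eta=1$ in Theorem~\ref{thm:main} and using \eqref{eq:Gamma} gives a guarantee against the strongest oracle.

\begin{corollary}
Against the best sequence of $T$ arms, the Bayesian regret of $T$RGP-RTS is
\[
O\Big(\sigma\sqrt{KT\gamma_{\lceil T/K\rceil}\log K}+K^2\gamma_{\lceil T/K\rceil}\sqrt{\log T}+1\Big).
\]
\end{corollary}

\section{A Matching Lower Bound}\label{sec:lower}
A policy can lower its regret either by earning more or by steering the state to where the oracle earns less. We construct a prior under which neither helps much. The learner can estimate only a small fraction of the pairs, while the oracle can match nearly every round to an unusually good pair along any trajectory.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Fix $\sigma>0$ and let $K\ge K_0(\sigma)$, $T\ge K^3$ and $\log K\le g\le K$. Then there is a kernel with $|\cZ|=K^2$, $k(z,z)\le1$ and $\Gamma_T\le Kg$ such that, for every $d$ and every policy, in both the single and multiple play cases,
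\[
\E[\Reg_T^{(d)}]\ge2\sigma\sqrt{KTg}\,\Big(\sqrt{\log K}-\sqrt{\log g}-C\sqrt{\log\log K}\Big).
\]
\end{theorem}

Let $\Reg^*(K,T,d,g)$ be the regret of the best policy that knows the kernel, in the worst case over all problems of Section~\ref{sec:def} with $\Gamma_T\le Kg$.

\begin{corollary}\label{cor:minimax}
Fix $\sigma>0$ and $\epsilon\in(0,1)$, and let $K\to\infty$ with $T\ge K^4$ and $\log K\le g\le K^{1-\epsilon}$. Then $\Reg^*=\Theta(\sigma\sqrt{KTg\log K})$, with constants depending only on $\epsilon$. If also $g=K^{o(1)}$, then
\[
\Reg^*(K,T,d,g)=(2+o(1))\,\sigma\sqrt{KTg\log K}.
\]
Both statements hold uniformly in $d$, for single and for multiple plays.
\end{corollary}

The hard kernel depends on $T$. Corollary~\ref{cor:minimax} is a worst-case statement and does not give the rate for a fixed prior, which in ordinary bandits can be polylogarithmic in $T$ \cite{lai}.

\section{Conclusion}
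In the range covered by Corollary~\ref{cor:minimax}, the worst-case regret has the same order for every oracle, from the greedy one to the best sequence of $T$ arms. When the information gain per arm is $K^{o(1)}$, it also has the same leading constant, and Thompson sampling with replanning attains it. We do not know whether the factor $\kappa$ in the additive term of Theorem~\ref{thm:main} is necessary, and our lower bound says nothing once $g$ reaches $K$. Our results are statistical: Algorithm~\ref{alg} assumes exact planning, as the bounds \eqref{eq:old} do. Combining it with an approximate planner is left open.

\clearpage
\appendix
\begin{center}{\LARGE Supplementary Material}\end{center}

\section{Preliminaries}
This section concerns Algorithm~\ref{alg} with any $\eta$ in the multiple play case, and with $\eta=\infty$ in the single play case. Put $\Lambda=\Lambda_K$ in the first case and $\Lambda=\log K$ in the second.

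Let $\cF_i$ be generated by all observations and randomization before episode $i$. The starting state $\bz_i$, the number $n_i$ of rounds left in the block, and the posterior $P_i$ are $\cF_i$-measurable. Let $\tf_i$ be the accepted sample, $\lambda_i$ its duration, and $E_i$ the set of rounds in the episode. For $t\in E_i$, let $s_t$ be the standard deviation under $P_i$ at the pair $X_t$. There are at most $T$ episodes, and whether episode $i$ takes place is $\cF_i$-measurable. Terms belonging to episodes that do not take place are zero.

\begin{lemma}\label{lem:match}
Let $\bar\lambda_i=(\int\lambda(\varphi)^{-1}P_i(d\varphi))^{-1}$. For any $P_i$-integrable function $\Psi$ on tables, which may depend on $\cF_i$,
\[
\E[\lambda_i\Psi(\tf_i)\mid\cF_i]=\bar\lambda_i\int\Psi\,dP_i=\E[\lambda_i\Psi(f)\mid\cF_i].
\]
Moreover $\E\sum_i\bar\lambda_i=T$, and this is the expected total number of draws.
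\end{lemma}
\begin{proof}
Given $\cF_i$, each draw is accepted with probability $1/\bar\lambda_i$. So the number of draws has mean $\bar\lambda_i$, and $\tf_i$ has density $\bar\lambda_i/\lambda(\cdot)$ with respect to $P_i$. This proves the first equality. Taking $\Psi=1$ gives $\E[\lambda_i\mid\cF_i]=\bar\lambda_i$. The second equality follows because, given $\cF_i$, the table $f$ has law $P_i$ and is independent of $\tf_i$. Finally, $\sum_i\lambda_i=T$.
\end{proof}

The next two lemmas are standard in substance (see \cite{srinivas} and \cite{russozou,vbos}).

\begin{lemma}\label{lem:info}
Let $u_{ij}=\sigma^{-2}\sum_{t\in E_i:J_t=j}s_t^2$. On every run, $\sum_{i,j}\log(1+u_{ij})\le2\Gamma_T$.
\end{lemma}
\begin{proof}
Let $G_j$ be the prior covariance matrix of all plays of arm $j$, listed with repetitions. Let $G_{ij}$ be the covariance matrix under $P_i$ of its plays in episode $i$. Successive Schur complements give $\det(I+\sigma^{-2}G_j)=\prod_i\det(I+\sigma^{-2}G_{ij})$. Since $G_{ij}$ is positive semi-definite, the $i$th factor is at least $1+\sigma^{-2}\operatorname{tr}G_{ij}=1+u_{ij}$. Take logarithms and sum over $j$.
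\end{proof}

\begin{lemma}\label{lem:select}
Let $Y\sim\cN(0,s^2)$, and let $W\in[0,c]$ be a random variable on the same space with mean $w>0$. Then $\E[WY]\le ws\sqrt{2\log(c/w)}$.
\end{lemma}
\begin{proof}
For $\beta>0$, Jensen's inequality under the density $W/w$ gives
\[
\exp(\beta\E[WY]/w)\le\E[We^{\beta Y}]/w\le(c/w)e^{\beta^2s^2/2}.
\]
Take logarithms and optimize over $\beta$.
\end{proof}

We now bound the total estimation error,
\[
\Delta=\E\sum_i\sum_{t\in E_i}\big(\tf_i(X_t)-f(X_t)\big).
\]

\begin{lemma}\label{lem:entropy}
There are random variables $L_1,\dots,L_T\ge0$ such that
\[
\Delta\le\E\sum_{t}s_t\sqrt{2L_t},\qquad \E\sum_{t}L_t\le T\Lambda,\qquad \E\sum_{t}e^{L_t}\le T^4 .
\]
\end{lemma}
\begin{proof}
Condition on $\cF_i$ and write $\bz_i=(z_1,\dots,z_K)$. We give each play of a plan a \emph{label}. Suppose that the $\ell$th play is of arm $j$. Its label is $(j,\ell,0)$ if it is the first play of $j$ in the plan, and $(j,\ell-\ell',1)$ if the previous play of $j$ was the $\ell'$th. Write $a(\nu)\in\{1,\dots,n_i\}$ for the middle entry of a label $\nu$. The label determines the pair $x(\nu)$ that is played:
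\[
x(j,a,0)=(j,\min\{z_j+a-1,z_{\max}\}),\qquad x(j,a,1)=(j,\min\{a-1,z_{\max}\}).
\]
Let $W_\nu(\varphi)$ be the fraction of the first $\lambda(\varphi)$ plays in the plan of $\varphi$ that have label $\nu$, and let $w_\nu=\int W_\nu\,dP_i$. Then $\sum_\nu w_\nu=1$. Labels with $w_\nu=0$ almost surely do not occur, and we discard them.

Over the plays of one arm in the episode, the values $a(\nu)$ add up to the position of its last play, which is at most $\lambda(\varphi)$. Hence
\begin{equation}\label{eq:budget}
W_\nu\le1/a(\nu),\qquad\sum_\nu a(\nu)w_\nu\le K .
\end{equation}
In the multiple play case put $c_\nu=1/a(\nu)$. In the single play case there are at most $Kd$ labels, each used at most once in $d$ plays, and we put $c_\nu=1/d$. In both cases $W_\nu\le c_\nu$. Define $L(\nu)=\log(c_\nu/w_\nu)\ge0$, and let $L_t=L(\nu_t)$, where $\nu_t$ is the label played in round $t$. For any $\cF_i$-measurable function $\psi$ on labels, Lemma~\ref{lem:match} gives
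\begin{equation}\label{eq:labels}
\E\Big[\sum_{t\in E_i}\psi(\nu_t)\Bigm|\cF_i\Big]=\E\Big[\lambda_i\sum_\nu W_\nu(\tf_i)\psi(\nu)\Bigm|\cF_i\Big]=\bar\lambda_i\sum_\nu w_\nu\psi(\nu).
\end{equation}

For the first claim, let $\mu$ and $s$ be the mean and standard deviation under $P_i$. The pairs played in the episode are determined by $\tf_i$, so we may replace $f$ by $\mu$ in the conditional expectation. By Lemmas~\ref{lem:match} and~\ref{lem:select},
\begin{align*}
\E\Big[\sum_{t\in E_i}(\tf_i-f)(X_t)\Bigm|\cF_i\Big]
&=\bar\lambda_i\sum_\nu\int W_\nu(\varphi)\,(\varphi-\mu)(x(\nu))\,P_i(d\varphi)\\
&\le\bar\lambda_i\sum_\nu w_\nu\,s(x(\nu))\sqrt{2L(\nu)}.
\end{align*}
Apply \eqref{eq:labels} to the right side and sum over $i$.

For the second claim, Jensen's inequality gives $\sum_\nu w_\nu\log(c'_\nu/w_\nu)\le\log\sum_\nu c'_\nu$ for any positive $c'_\nu$. In the single play case, $c'=c$ gives $\sum_\nu w_\nu L(\nu)\le\log K$. In the multiple play case, take $c'_\nu=c_\nu e^{-a(\nu)/K}$ and use \eqref{eq:budget} to get
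\[
\sum_\nu w_\nu L(\nu)\le1+\log\Big(2K\sum_{a\ge1}\frac{e^{-a/K}}{a}\Big)=1+\log\Big(2K\log\frac1{1-e^{-1/K}}\Big)\le\Lambda_K,
\]
since $e^{-1/K}\le K/(K+1)$. For the third claim, $\sum_\nu w_\nu e^{L(\nu)}=\sum_\nu c_\nu\le2K(1+\log d)\le T^3$. Both claims now follow from \eqref{eq:labels} and $\E\sum_i\bar\lambda_i=T$.
\end{proof}

\begin{lemma}\label{lem:split}
Suppose that $s_t=a_t+b_t$ with $a_t,b_t\ge0$, and that $\sum_ta_t^2\le A$ and $\sum_tb_t\le B$ on every run, for constants $A$ and $B$. Then
\[
\Delta\le\sqrt{2TA\Lambda}+B\sqrt{8\log T}+1 .
\]
If $B=0$, the final $1$ can be omitted.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz and Lemma~\ref{lem:entropy}, $\E\sum_ta_t\sqrt{2L_t}\le\sqrt{2TA\Lambda}$. Since $\sqrt{2y}\le e^y$ for $y\ge0$, we have $\sqrt{2L}\le\sqrt{2L_0}+e^{L-L_0}$ for all $L,L_0\ge0$. Taking $L_0=4\log T$ and using $b_t\le1$ gives
\[
\E\sum_tb_t\sqrt{2L_t}\le B\sqrt{8\log T}+T^{-4}\,\E\sum_te^{L_t}\le B\sqrt{8\log T}+1.\qedhere
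\]
\end{proof}

\section{Theoretical Results for $d$RGP-TS}
\subsection{Upper Bounds}
\begin{proof}[Proof of Theorems~\ref{thm:single} and~\ref{thm:multi}]
Each episode is a block, and $\sum_{t\in E_i}\tf_i(X_t)=V_d(\bz_i;\tf_i)$ has the same conditional mean as $V_d(\bz_i;f)$. So the regret equals $\Delta$. An arm is played at most $r$ times in a block, where $r=1$ for single plays and $r=d$ for multiple plays.

Fix $i,j$ with $u=u_{ij}>0$ and put $y=\log(1+u)$. (If $u_{ij}=0$, the corresponding $s_t$ vanish.) Since $y/(e^y-1)+y/2=(y/2)\coth(y/2)\ge1$,
\begin{equation}\label{eq:coth}
0\le1-\sqrt{y/u}\le1-y/u\le y/2 .
\end{equation}
For the plays of $j$ in episode $i$, set $a_t=s_t\sqrt{y/u}$ and $b_t=s_t-a_t$. Over these plays, $\sum a_t^2=\sigma^2y$ and $\sum b_t\le ry/2$. By Lemma~\ref{lem:info}, we may apply Lemma~\ref{lem:split} with $A=2\sigma^2\Gamma_T$ and $B=r\Gamma_T$. This gives the second bound of each theorem.

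Over the same plays, $\sum s_t^2=\sigma^2u\le r$, so \eqref{eq:coth} gives
\[
\sum s_t^2=\sigma^2y+\sigma^2u(1-y/u)\le(\sigma^2+r/2)y.
\]
Lemma~\ref{lem:split} with $a_t=s_t$, $A=(2\sigma^2+r)\Gamma_T$ and $B=0$ gives the first bound.
\end{proof}

\subsection{The Cost of Not Replanning}
\begin{proof}[Proof of Proposition~\ref{prop:ts}]
The $f_j$ are independent $\cN(0,1)$ constants. Posterior samples are also constant in $z$, so each block is spent on one arm $J$ and has regret $d(\max_jf_j-f_J)\ge0$.

Fix $h<\lfloor K/2\rfloor$ and let $U$ be the set of arms not played in the first $h$ blocks. List the played arms in order of first play, followed by $U$ in index order. Each arm enters this list before anything is known about its value, so the listed values are independent $\cN(0,1)$ variables. Since $U$ contains the last $K-h$ arms of the list, it contains the best arm with probability at least $1/2$.

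Given the history, the arm $J$ of block $h+1$ has the law of the best arm, so $\PP(J\in U)\ge1/2$. Given the history and $J$, on the event $J\in U$, the value $f_J$ has mean $0$ while $\max_{j\in U}f_j$ has mean at least $c'\sqrt{\log K}$ for an absolute $c'>0$. Each of the first $\lfloor K/2\rfloor$ blocks therefore has expected regret at least $c'd\sqrt{\log K}/2$.
\end{proof}

\section{Theoretical Results for $d$RGP-RTS}
We first show that the optimal value is nearly proportional to the number of rounds, whatever the starting state. The first step of the proof is the observation of \cite{laforgue}.

\begin{lemma}\label{lem:value}
In the multiple play case, for all tables $\varphi$, states $\bz,\bz'$ and $1\le n'\le n\le d$,
\[
\Big|\frac{n'}{n}V_n(\bz;\varphi)-V_{n'}(\bz';\varphi)\Big|\le4\kappa\|\varphi\| .
\]
\end{lemma}
\begin{proof}
Let $V_n^+$ and $V_n^-$ be the maximum and minimum of $V_n(\cdot\,;\varphi)$ over states, and put $D=2\kappa\|\varphi\|$. Run one sequence of arms from two states. The pairs visited can differ only at the first play of an arm, and only in the first $z_{\max}$ rounds. Hence $V_n^+-V_n^-\le D$ for every $n\le d$.

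By Bellman's equation, $V^+$ is subadditive in $n$ and $V^-$ is superadditive. Therefore $n'V_n^-\le V_{nn'}^-\le V_{nn'}^+\le nV_{n'}^+$, and likewise $nV_{n'}^-\le n'V_n^+$. It follows that
\begin{align*}
\tfrac{n'}{n}V_n(\bz;\varphi)&\le\tfrac{n'}{n}V_n^-+D\le V_{n'}^++D\le V_{n'}(\bz';\varphi)+2D,\\
\tfrac{n'}{n}V_n(\bz;\varphi)&\ge\tfrac{n'}{n}V_n^+-D\ge V_{n'}^--D\ge V_{n'}(\bz';\varphi)-2D.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $u_i=\sum_ju_{ij}$ and call episode $i$ \emph{cut} if $u_i>\eta$. Every episode that ends before its block does is cut. Since $1+u_i\le\prod_j(1+u_{ij})$, Lemma~\ref{lem:info} gives
\begin{equation}\label{eq:cuts}
\sum_i\log(1+u_i)\le2\Gamma_T,\qquad\#\{\text{cut episodes}\}\le\frac{2\Gamma_T}{\log(1+\eta)}\le\frac{3\Gamma_T}{\eta}.
\end{equation}

\emph{Decomposition.} Let $\bz_i'$ be the state after episode $i$, and define
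\[
D_i(\varphi)=V_{n_i}(\bz_i;\varphi)-V_{n_i-\lambda_i}(\bz_i';\varphi).
\]
Within a block, the $D_i(f)$ telescope to the oracle's value. The episode follows an optimal plan for $\tf_i$, so $D_i(\tf_i)=\sum_{t\in E_i}\tf_i(X_t)$. Therefore
\begin{equation}\label{eq:decomp}
\E[\Reg_T^{(d,m)}]=\Delta+\E\sum_i\big(D_i(f)-D_i(\tf_i)\big).
\end{equation}

\emph{The first term.} Set $(a_t,b_t)=(0,s_t)$ in the last round of each cut episode, and $(a_t,b_t)=(s_t,0)$ otherwise. By \eqref{eq:duration}, the quantity $y=\sigma^{-2}\sum_{t\in E_i}a_t^2$ is at most $\min\{\eta,u_i\}$. Thus $y\le(1+y)\log(1+y)\le(1+\eta)\log(1+u_i)$. By \eqref{eq:cuts} and Lemma~\ref{lem:split},
\begin{equation}\label{eq:first}
\Delta\le2\sigma\sqrt{(1+\eta)T\Gamma_T\Lambda_K}+\frac{3\Gamma_T}{\eta}\sqrt{8\log T}+1 .
\end{equation}

\emph{The second term.} We have
\[
\Big|D_i(\varphi)-\frac{\lambda_i}{n_i}V_{n_i}(\bz_i;\varphi)\Big|\le4\kappa\|\varphi\|\,\one\{i\text{ is cut}\}.
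\]
Indeed, the left side is zero if $\lambda_i=n_i$, and otherwise Lemma~\ref{lem:value} applies with $n'=n_i-\lambda_i$. Lemma~\ref{lem:match} with $\Psi=V_{n_i}(\bz_i;\cdot)/n_i$ shows that $\frac{\lambda_i}{n_i}V_{n_i}(\bz_i;\varphi)$ has the same mean at $\varphi=f$ and at $\varphi=\tf_i$. So the second term of \eqref{eq:decomp} is at most
\[
4\kappa\,\E\sum_i\one\{i\text{ is cut}\}\big(\|f\|+\|\tf_i\|\big).
\]
Let $M=\sqrt{6\log T}$ and now take $\Psi(\varphi)=(\|\varphi\|-M)^+$. Summing the Gaussian tails over pairs gives $\E\Psi(f)\le K|\cZ|e^{-M^2/2}\le T^{-2}$. Using $\lambda_i\ge1$, \eqref{eq:cuts} and Lemma~\ref{lem:match}, the last display is at most
\[
4\kappa\Big(\frac{6M\Gamma_T}{\eta}+\E\sum_i\lambda_i\big(\Psi(f)+\Psi(\tf_i)\big)\Big)
=4\kappa\Big(\frac{6M\Gamma_T}{\eta}+2T\,\E\Psi(f)\Big)\le\frac{24\kappa M\Gamma_T}{\eta}+8 .
\]
Add this to \eqref{eq:first} and use $24\sqrt6+3\sqrt8<68$.
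\end{proof}

\section{Proof of the Lower Bound}
Throughout, $K$ is sufficiently large and $C$ denotes an absolute constant that may change from line to line.

\subsection{The Kernel}
Set
\[
z_{\max}=K^2-1,\qquad m=\Big\lceil\frac{K}{\log K}\Big\rceil,\qquad p=\frac{5\log K}{m},\qquad v=\frac{2\sigma^2K(g-\log(3g))}{T},
\]
and define $\tau$ by $\PP(\cN(0,v)\ge\tau)=p$. Since $1/K\le p\le5(\log K)^2/K$, the usual Gaussian tail bounds give
\begin{equation}\label{eq:tau}
\sqrt v\,\big(\sqrt{2\log K}-1\big)\le\tau\le\sqrt{2v\log K}.
\end{equation}
Let $k(z,z')=0$ for $z\ne z'$, and
\[
k(z,z)=\begin{cases}0&\text{if }z<m,\\ v&\text{if }m\le z<z_{\max},\\ \tau^2&\text{if }z=z_{\max}.\end{cases}
\]
We call pairs of the second kind \emph{middle} pairs. The first case stops the learner from relying on a few arms. The third stops it from starving the oracle by leaving arms at $z_{\max}$.

We have $v\le\tau^2\le4\sigma^2(\log K)/K\le1$. Playing each pair $(j,z)$ a total of $N_{jz}$ times gives information $\frac12\sum_{j,z}\log(1+N_{jz}k(z,z)/\sigma^2)$. Using $\log(1+y)\le y$ on the middle pairs and concavity on the others,
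\[
\Gamma_T\le\frac{Tv}{2\sigma^2}+\frac K2\log\Big(1+\frac{T\tau^2}{K\sigma^2}\Big)\le K(g-\log(3g))+\frac K2\log(1+4g^2)\le Kg .
\]

\subsection{The Reward of the Oracle}
Call arm $j$ \emph{strong} if $f_j(z_{\max})\ge\tau$. Let $\cE$ be the event that both of the following hold.
\begin{enumerate}
\item[(i)] At least $K/7$ arms are strong.
\item[(ii)] For every set $A$ of $m$ arms, every $(z_j)_{j\in A}\in\{m,\dots,z_{\max}\}^A$ and every $S\subseteq\{0,\dots,K-1\}$ of size $m$, there are $j\in A$ and $\ell\in S$ with $z_j+\ell\ge z_{\max}$ or $f_j(z_j+\ell)\ge\tau$.
\end{enumerate}
Arms are strong independently with probability $\PP(\cN(0,1)\ge1)>0.158>1/7$, so (i) fails with probability $e^{-\Omega(K)}$. A fixed choice in (ii) fails only if $m^2$ distinct middle pairs are all below $\tau$, which has probability at most $e^{-pm^2}=K^{-5m}$. There are at most $K^m\cdot K^{2m}\cdot K^m$ choices. Hence $\PP(\cE^c)\le1/K$.

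Call arm $j$ \emph{ready} in state $\bz$ if $z_j\ge m$ and, in addition, $j$ is strong or $z_j<K$.

\begin{lemma}\label{lem:matching}
On $\cE$, the following holds for every state $\bz$, every $n\le K$ and every set $U$ of at least $n-m$ ready arms. All but at most $2m$ of the positions $\ell\in\{0,\dots,n-1\}$ can be matched to distinct arms $j\in U$ with $f_j(\min\{z_j+\ell,z_{\max}\})\ge\tau$.
\end{lemma}
\begin{proof}
Join $j\in U$ to $\ell$ when this inequality holds. By (ii), any $m$ arms of $U$ and any $m$ positions span an edge, because a ready arm with $z_j+\ell\ge z_{\max}$ has $z_j\ge K$ and so is strong. A maximal matching therefore leaves unmatched either fewer than $m$ positions or fewer than $m$ arms of $U$. In both cases its size exceeds $n-2m$.
\end{proof}

\begin{lemma}\label{lem:oracle}
For every $d$ and every policy, in both cases,
\[
\E\sum_hV_d(\bZ_{hd+1};f)\ge T\sqrt{2v\log K}-CT\sqrt v .
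\]
\end{lemma}
\begin{proof}
Fix $f\in\cE$ and any sequence of plays by the learner. We build an admissible sequence for the oracle in every block. Let $w=\lfloor K/20\rfloor$. We divide the rounds into \emph{windows} with lengths between $\lfloor w/2\rfloor\ge K/50\ge m$ and $K$, apart from a remainder of fewer than $K$ rounds. In the first window and in the remainder, the oracle makes any admissible choices. In every other window we apply Lemma~\ref{lem:matching}. Note that once $m$ rounds have been played, at most $m$ arms have waiting time below $m$.

\emph{Case 1: $d\le w$.} A window consists of $\lfloor w/d\rfloor$ consecutive blocks. Let $\bz$ be the learner's state at its start. Let $U$ be the strong arms with $z_j\ge m$ that the learner does not play in the window, so $|U|\ge K/7-m-w\ge w$. In each block the oracle plays the matched arms at their positions, and fills the other positions with distinct arms not matched in that block. Consider an arm $j$ matched to position $\ell$ of the window. The learner does not play it in the window, and the oracle does not play it earlier in the block. Its waiting time is therefore $\min\{z_j+\ell,z_{\max}\}$.

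\emph{Case 2: $d>w$, multiple plays.} Split each block into $\lceil d/w\rceil$ windows of nearly equal length, and build the oracle's sequence one window at a time. Let $\bz$ be the state reached by following the learner to the start of the block and then following the oracle's sequence so far. Let $U$ be the strong arms with $z_j\ge m$, so $|U|\ge K/7-m\ge w$. The oracle plays the matched arms at their positions and unmatched arms elsewhere.

\emph{Case 3: $w<d\le K$, single plays.} Each block is a window, and $\bz$ is the learner's state at its start. Let $U$ be the first $d-m$ arms that the learner played in the previous block. They are distinct and have $m\le z_j<K$, so they are ready. The oracle plays the matched arms at their positions and distinct unmatched arms elsewhere.

In all cases each matched round earns at least $\tau$. The number of other rounds is at most $2m\cdot50T/K+2K\le CT/\log K$. Every round earns at least $-\|f\|$, whether or not $\cE$ holds. Thus
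\[
\sum_hV_d(\bZ_{hd+1};f)\ge T\tau-T\Big(\frac{C}{\log K}+\one\{\cE^c\}\Big)\big(\tau+\|f\|\big).
\]
The table $f$ has $K^3$ centered Gaussian entries of variance at most $\tau^2$, so $\E\|f\|^2\le C\tau^2\log K$. By Cauchy--Schwarz, the right side has mean at least $T\tau-CT\tau/\sqrt{\log K}$. Now use \eqref{eq:tau}.
\end{proof}

\subsection{The Reward of the Learner}
\begin{lemma}\label{lem:learner}
Every policy has $\E\sum_tf(X_t)\le T\theta+CT\sqrt v$, where $\theta=\sqrt{2v\log(4g\log^2K)}$.
\end{lemma}
\begin{proof}
Let $N_x$ be the number of plays of pair $x$. Two plays of $(j,z)$ are at least $z+1$ rounds apart. So $N_x\le2T/m$ for middle pairs, and $N_x\le2T/K^2$ for pairs at $z_{\max}$. The latter contribute at most $K\cdot(2T/K^2)\cdot\tau\le T\sqrt v$ in expectation, and pairs with $z<m$ contribute nothing. From now on $x$ ranges over the middle pairs.

Generate in advance a list of noisy observations for each pair, and let its $n$th play return the $n$th entry. This does not change the law of the interaction. Let $n_0=\lfloor\sigma^2/(v\log K)\rfloor$ and write $f(x)=\alpha_x+\xi_x$, where $\alpha_x$ is the conditional mean of $f(x)$ given the first $n_0$ entries of its list. Both parts are centered Gaussians, with
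\[
\operatorname{Var}\alpha_x=\frac{n_0v^2}{n_0v+\sigma^2}\le\frac{v}{\log K},\qquad\operatorname{Var}\xi_x\le v .
\]
There are fewer than $K^3$ middle pairs, so
\[
\E\sum_xN_x\alpha_x\le T\,\E\max\{0,\max_x\alpha_x\}\le T\sqrt{6v}.
\]

The variable $\min\{N_x,n_0+1\}$ is determined by the first $n_0$ entries of the list of $x$, the other lists, and the policy's randomization. It is therefore independent of $\xi_x$. In particular, $\E[N_x\xi_x\one\{N_x\le n_0\}]=0$, and the event $\{N_x>n_0\}$ is independent of $\xi_x$. At most $T/(n_0+1)\le2Kg\log K$ pairs have $N_x>n_0$. Using $\xi_x\le\theta+(\xi_x-\theta)^+$,
\begin{align*}
\E\sum_xN_x\xi_x&\le T\theta+\frac{2T}{m}\sum_x\PP(N_x>n_0)\,\E(\xi_x-\theta)^+\\
&\le T\theta+4Tg(\log K)^2\sqrt v\,e^{-\theta^2/(2v)}=T\theta+T\sqrt v .
\end{align*}
Adding the three contributions proves the lemma.
\end{proof}

\subsection{Completing the Proofs}
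\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemmas~\ref{lem:oracle} and~\ref{lem:learner} give
\[
\E[\Reg_T^{(d)}]\ge T\sqrt{2v}\,\big(\sqrt{\log K}-\sqrt{\log g}-C\sqrt{\log\log K}\big).
\]
Here $T\sqrt{2v}=2\sigma\sqrt{KTg}\,(1-\delta)$, where $0\le\delta\le\log(3g)/g\le1/\sqrt{\log K}$. The bracket is at most $\sqrt{\log K}$, so the factor $1-\delta$ lowers it by at most $1$. This is absorbed by increasing $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Let $R=\sigma\sqrt{KTg\log K}$. Theorem~\ref{thm:lower} gives
\[
\Reg^*\ge2\big(1-\sqrt{\log g/\log K}-o(1)\big)R.
\]
For the upper bound, use Theorem~\ref{thm:single} for single plays, and Theorem~\ref{thm:main} with $\eta=1/\log K$ for multiple plays. Since $\Lambda_K/\log K\to1$, the leading terms are at most $(2+o(1))R$. Since $\kappa\le K$ and $(\log T)/T\le4(\log K)/K^4$, the remaining terms are $O(\sigma^{-1}\sqrt{g/K}\log K)\,R=o(R)$. None of these estimates depends on $d$.
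\end{proof}

\end{document}
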